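# Two-sided bounds from finite replica symmetry breaking, with application to the SK ground-state energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A solution of the $\kappa$-step replica-symmetry-breaking (RSB) equations bounds the ground-state energy of the SK model from below. We show, at zero temperature and zero field, that the same solution also bounds it from above. The second bound comes from a change of time in the magnetization martingale and needs no further RSB step or optimization. For an optimal $\kappa$-step solution with $\kappa$ large, its error is $O(\kappa^{-5}\log^{3/2}\kappa)$, whereas the RSB energy itself has an error of order $\kappa^{-4}$. The distance between the two bounds is therefore a rigorous error bar which is asymptotically equal to the true error. The exponent 5 is optimal for this technique: every adapted time change which leaves the RSB overlaps in place gives an error of at least $c\kappa^{-5}$.

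## I. Introduction

The ground-state energy $f_\infty$ of the Sherrington–Kirkpatrick (SK) model [1] is given by Parisi's variational formula [2–5]. No finite number of RSB steps attains it [6]. Building on Lopatto's work at positive temperature [7], Chen has shown that the exact order function is smooth and strictly increasing [8]. Values of $f_\infty$ are therefore obtained by approximation.

Schmidt and Oppermann [9,10] solved the finite RSB equations directly at $T=0$ for up to 200 steps. They found that the energies $f_\kappa$ converge like $\kappa^{-4}$ and extrapolated to $f_\infty=-0.763\,166\,726\,566\,547$. They also pointed out that the error of such an extrapolation is hard to assess. Guerra's inequality [3] guarantees only that $f_\kappa\le f_\infty$. We ask how much a given finite RSB energy can still be improved, and whether this can be read off from the solution already at hand.

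The literature offers two routes to the opposite inequality. One is the tangent bound for the convex Parisi functional, which underlies the optimality conditions of [11]. It involves the unknown minimizing measure, which at $T=0$ is no longer normalized. The other is to write $-f_\infty$ as a supremum over martingales, as in the work of El Alaoui, Montanari and Sellke [12], Mourrat [13], and Chen, Guionnet, Ko, Lacroix-A-Chez-Toine and Mourrat [14]. At $T=0$ these martingales are subject to a continuum of constraints, which the martingale of a finite RSB solution violates. To our knowledge, neither route has produced an asymptotically exact error bar.

In the present work the constraints are restored by running the finite RSB martingale on a different clock. A non-random clock gives an error bar of the right order. A clock which depends on the local field gives a bound that is more accurate than $f_\kappa$ by one power of $\kappa$, up to a logarithm. We also prove that no clock which fixes the overlaps can gain more. The main difficulty is the region near overlap one, where the steps do not become dense on their natural scale. This is the discreteness at $a=\infty$ described in [9].

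Section II sets up the theory and states the results we quote. Section III develops the technique, and Section IV states how accurate it is. Section V determines the spacing of the steps. Section VI treats the limit of infinite RSB and completes the proofs.

## II. The $T=0$ theory at finite RSB

We consider $\mathcal H=\sum_{i<j}J_{ij}\sigma_i\sigma_j$, with $N$ Ising spins and independent centered Gaussian couplings of variance $1/N$. Then $f_\infty=\lim N^{-1}\mathbb E\min\mathcal H$. For a function $\gamma$ on $[0,1)$, let
$$
\partial_t\Phi+\tfrac12(\Phi_{xx}+\gamma\Phi_x^2)=0,\qquad \Phi(1,x)=|x|,\qquad P(\gamma)=\Phi(0,0)-\tfrac12\int_0^1t\gamma\,dt. \tag{1}
$$
The Parisi formula [5] states that $-f_\infty=P_*$ is the minimum of $P$ over nonnegative, nondecreasing, integrable functions. We denote the minimizer by $\gamma_*$ and mark its associated quantities by a star. Every other $\gamma$ below is bounded, piecewise smooth, and constant near $t=1$. It need not be monotone or positive.

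Throughout, $s=1-t$. The letters $c,K$ denote positive constants which may change from line to line and do not depend on $\kappa$ or on the solution considered. We write $A\asymp A'$ if $cA'\le A\le KA'$.

Put $u=\Phi_x$ and $C=\Phi_{xx}$. For $t<1$ the maximum principle gives $|u|<1$ and $C>0$. The local field solves $dX_t=\gamma u(t,X_t)dt+dW_t$ with $X_0=0$. The processes $M_t=u(t,X_t)$ and $C_t=C(t,X_t)$ satisfy
$$
dM=C\,dW,\qquad dC=-\gamma C^2dt+C_x\,dW. \tag{2}
$$
Define
$$
\Gamma=\mathbb EM_t^2,\quad \chi=\mathbb EC_t,\quad B=\mathbb EC_t^3,\quad R=\Gamma'-1,\quad G(t)=\int_t^1(r-\Gamma(r))\,dr .
$$
Thus $G''=R$, and $-R$ is the replicon eigenvalue. Where $\gamma$ is smooth, Itô's formula gives
$$
\begin{gathered}
\Gamma'=\mathbb EC^2,\qquad \chi'=-\gamma\Gamma',\qquad \Gamma''=\mathbb EC_x^2-2\gamma B,\qquad B'=3\mathbb E[CC_x^2-\gamma C^4],\\
\Gamma'''=D-2\gamma'B,\qquad D:=\mathbb E[C_{xx}^2-12\gamma CC_x^2+6\gamma^2C^4].
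\end{gathered}\tag{3}
$$
Linearizing (1) gives the first variation
$$
\frac{d}{dv}P(\gamma+v\eta)\Big|_{v=0}=\frac12\int_0^1\eta(t)(\Gamma(t)-t)\,dt. \tag{4}
$$

We label step functions as in [9]:
$$
1=q_1>\dots>q_{\kappa+1}\ge q_{\kappa+2}=0,\qquad a_1>\dots>a_\kappa>a_{\kappa+1}=0,
$$
with $\gamma=a_i$ on the *cell* $I_i=[q_{i+1},q_i)$. The last cell may be empty. Equation (1) is then solved by the nested Gaussian integrals of [9]. We call $\gamma$ a *root of order $\kappa$* if it solves the finite RSB equations
$$
\Gamma(q_i)=q_i\quad\text{for all }i,\qquad \int_{I_i}(\Gamma-t)\,dt=0\quad\text{for }i\le\kappa. \tag{5}
$$
Its energy is $f_\kappa=-P(\gamma)$. A root need not be optimal. We put
$$
h_i=q_i-q_{i+1},\qquad s_i=1-q_{i+1},\qquad \varepsilon_i=h_i/s_i,\qquad \delta=\max_ih_i,
$$
and call $\delta$ the *mesh*.

We use two recent results.

**Full support** ([8], Theorem 1.3 and Proposition 3.2). The function $\gamma_*$ is smooth and strictly increasing on $[0,1)$, and $\Gamma_*(t)=t$ there.

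**Shape inequalities** ([7], Propositions 3.1 and 4.1). Let $\gamma$ be a nonnegative nondecreasing step function, $0<t<1$ and $a=\gamma(t)$. Write the density of $X_t$ as $p=e^{a\Phi-V}$, and set $z=-C_x/(2C)$ and $Q=z_x-aC$. Then for $x\ge0$,
$$
Q\ge0,\qquad Q_x\le zQ,\qquad V_{xx}\ge1/t,\qquad V_{xxx}\le0. \tag{6}
$$
After rescaling, these are (S1) and (S3)–(S5) of [7], for terminal data $\beta^{-1}\log\cosh\beta x$ and $a>0$. The nested Gaussian integrals converge locally with all derivatives as $\beta\to\infty$ and as $a\downarrow0$, so (6) holds in our setting.

In particular, $C$ is even and log-concave. The odd function $\nu=V_x+z-au$ is increasing, since $\nu_x=V_{xx}+Q$.

## III. Time-change technique for arbitrary RSB orders

Call a continuous martingale $Y$ *admissible* if $d\langle Y\rangle=\sigma_t^2dt$ with $\sigma\ge0$, if $|Y_t|<1$ for $t<1$, and if $\mathbb EY_t^2=t$ for all $t$. Its value is
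$$
\mathcal V(Y)=\int_0^1\mathbb E\sigma_t\,dt .
$$
Define $S(t,m)$ for $|m|<1$ by $S(t,u(t,x))=C(t,x)$. The following is the duality of [12–14], written with its remainder.

**Lemma 1.** *For every admissible $Y$,*
$$
P(\gamma)-\mathcal V(Y)=\mathbb E\int_0^1\frac{(\sigma_t-S(t,Y_t))^2}{2S(t,Y_t)}\,dt. \tag{7}
$$
*Consequently $\mathcal V(Y)\le P_*=\mathcal V(M^*)\le P(\gamma)$, even if $\gamma$ is not monotone. For a root, $P(\gamma)=\int_0^1\chi\,dt$.*

*Proof.* The Legendre transform $\psi(t,m)=\sup_x(mx-\Phi(t,x))$ satisfies
$$
\psi_{mm}=1/S,\qquad \partial_t\psi=\tfrac12(S+\gamma m^2). \tag{8}
$$
It is bounded, and it tends uniformly to zero as $t\to1$. Apply Itô's formula to $\psi(t,Y_t)$, and remove the localization by bounded and monotone convergence. This gives
$$
\Phi(0,0)=\mathbb E\int_0^1\Big(\frac S2+\frac{\sigma^2}{2S}+\frac{\gamma Y^2}2\Big)dt,
$$
which is (7). The martingale $M^*$ is admissible by full support, so the inequalities follow.

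The same computation with $M$ in place of $Y$ gives $P(\gamma)=\int\chi+\frac12\int\gamma(\Gamma-t)$. For a root, the last integral vanishes by (5). ∎

Now fix a root. A *clock* is an adapted, absolutely continuous process $\tau:[0,1]\to[0,1]$, with $\tau'>0$ almost everywhere, such that:

1. $\tau(q_i)=q_i$ for all $i$, and $\tau$ is non-random on $I_1$;
2. its inverse $\rho$ satisfies $\mathbb EM_{\rho(t)}^2=t$ for all $t$.

**Theorem 1.** *For every root of any order $\kappa\ge0$ and every clock,*
$$
f_\kappa\le f_\infty\le f_\kappa+\Delta(\tau),\qquad \Delta(\tau)=\frac12\,\mathbb E\int_0^1C_r\big(1-\sqrt{\tau'(r)}\big)^2dr. \tag{9}
$$

*Proof.* The martingale $Y_t=M_{\rho(t)}$ is admissible, and a change of variables gives $\mathcal V(Y)=\mathbb E\int C_r\sqrt{\tau'}\,dr$.

Consider a cell $I$ with left endpoint $q$, on which $\gamma=a$. By (2), $C+aM^2$ is a martingale there, bounded away from time one. Optional stopping gives
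$$
\mathbb EC_{\rho(t)}=\chi(q)-a(t-q),\qquad \chi(t)=\chi(q)-a(\Gamma(t)-q).
$$
By (5) these two functions have the same integral over $I$. Hence
$$
\mathbb E\int_IC_r\tau'(r)\,dr=\int_I\chi\,dt. \tag{10}
$$
Inserting $\sqrt{\tau'}=\frac12(1+\tau')-\frac12(1-\sqrt{\tau'})^2$, we obtain
$$
\mathcal V(Y)=P(\gamma)-\Delta(\tau). \tag{11}
$$
Lemma 1 completes the proof. ∎

The only non-random clock is $\tau=\Gamma$. It bounds the error in terms of the replicon:
$$
\Delta_0=\frac12\int_0^1\chi\,\big(1-\sqrt{1+R}\big)^2dt.
$$
This is informative even without RSB. For $\kappa=0$ we have $\chi=\sqrt{2/\pi}$ and $\Gamma=\frac2\pi\arcsin t$, so
$$
f_\infty\le-\frac2\pi\int_0^1(1-t^2)^{-1/4}dt=-0.76275\ldots
$$
This differs from the extrapolated value of [9] by about $4\cdot10^{-4}$, whereas $f_0=-0.79788\ldots$

To do better, we place most of the time change on paths with large susceptibility. Consider a cell $I_i$ with $2\le i\le\kappa$ and left endpoint $q$. If $C(q,0)\sup_{I_i}|R|\le B(q)/2$, set
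$$
b=\frac{C(q,X_q)}{B(q)},\qquad \rho_0(t)=t-b\,(\Gamma(t)-t)\quad\text{on }I_i. \tag{12}
$$
On all other cells set $\rho_0(t)=t$. Then $\rho_0$ fixes the $q_i$, and $\frac12\le\rho_0'\le\frac32$. With $\widehat\Gamma(t)=\mathbb EM_{\rho_0(t)}^2$, the process $\widehat\Gamma\circ\rho_0^{-1}$ is a clock. For this clock (9) becomes
$$
\Delta_1=\frac12\int_0^1\mathbb E\Big[C_{\rho_0(t)}\Big(\sqrt{\rho_0'(t)}-\sqrt{\widehat\Gamma'(t)}\Big)^2\Big]dt. \tag{13}
$$
Within a cell, $\rho_0$ depends only on $X_q$. The transition density of $X$ from $(q,x)$ to $(t,y)$ is the heat kernel multiplied by $e^{a_i(\Phi(t,y)-\Phi(q,x))}$. Thus (13) consists of integrals of fixed dimension over the $\kappa$-step solution.

## IV. Results

There are constants $\delta_0,c,K>0$ for which the following statements hold.

**Theorem 2.** *Every root with mesh $\delta\le\delta_0$ satisfies $c\delta^4\le f_\infty-f_\kappa\le K\delta^4$ and*
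$$
0\le f_\kappa+\Delta_1-f_\infty\le K\delta^5\log^{3/2}(1/\delta).
$$

The clock (12) looks at the local field only once in each cell. Allowing a clock to use the whole past does not improve the exponent.

**Theorem 3.** *For every root with mesh $\delta\le\delta_0$ and every clock,*
$$
f_\kappa+\Delta(\tau)-f_\infty\ge c\delta^5 .
$$
*For the non-random clock, $f_\kappa+\Delta_0-f_\infty\asymp\delta^4$.*

Neither theorem assumes optimality, which a numerical root search does not certify. For optimal roots, the mesh can be expressed through the order.

**Theorem 4.** *For each $\kappa\ge1$, the functional $P$ attains its minimum among nonnegative nondecreasing step functions with at most $\kappa$ positive values. Every minimizer is a root of order $\kappa$, and its mesh satisfies $\delta\asymp1/\kappa$.*

Hence, for optimal roots of large order,
$$
c\kappa^{-5}\le f_\kappa+\Delta_1-f_\infty\le K\kappa^{-5}\log^{3/2}\kappa,\qquad
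\frac{f_\infty-f_\kappa}{\Delta_1}=1-O\Big(\frac{\log^{3/2}\kappa}{\kappa}\Big).
$$

## V. The spacing of the steps

We need estimates that are uniform up to $t=1$. Related endpoint bounds for the exact minimizer appear in [15]; here they are needed for arbitrary roots. We start with parabolic regularity.

**Lemma 2.** *Suppose $|\gamma|\le K_0s^{-1/2}$. Then $\max_xC\ge cs^{-1/2}$ and*
$$
|\partial_x^k\Phi|\le Ks^{(1-k)/2}e^{-cx^2/s}\qquad(k\ge2). \tag{14}
$$
*Suppose that $\tilde\gamma$ obeys the same bound as $\gamma$, and that $|\tilde\gamma-\gamma|\le\omega s^{-1/2}$, where $\omega(t)=\omega_0s^{-3/10}$. Let $Z_t$ be the density of the law of $\tilde X$ with respect to that of $X$ on $[0,t]$. Then for $k\ge0$ and $L\ge2$,*
$$
|\partial_x^k(\tilde\Phi-\Phi)|\le K\omega s^{(1-k)/2},\qquad \big(\mathbb E|Z_t-1|^L\big)^{1/L}\le K\omega\sqrt L\,e^{KL\omega^2}. \tag{15}
$$
*The constants depend only on $K_0$ and $k$.*

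*Proof.* We have $u(t,x)=\mathbb E[\operatorname{sgn}X_1\mid X_t=x]$, and the total drift after time $t$ is at most $2K_0\sqrt s$. Thus $|u-\operatorname{sgn}x|\le Ke^{-cx^2/s}$. This gives the lower bound on $\max C$.

Rescale the time interval $[t,t+s/2]$ by $s$ and space by $\sqrt s$. Then $u$ is a bounded solution of a viscous Burgers equation with a bounded coefficient. Interior estimates bound all its spatial derivatives. Interpolation with the Gaussian tail bound gives (14).

The difference $w=\tilde\Phi-\Phi$ solves
$$
\partial_tw+\tfrac12w_{xx}+\tfrac12\tilde\gamma(u+\tilde u)w_x=-\tfrac12(\tilde\gamma-\gamma)u^2 .
$$
Hence $|w|\le\frac12\int_t^1|\tilde\gamma-\gamma|\le K\omega\sqrt s$. The same rescaling bounds its derivatives.

The two drifts therefore differ by at most $K\omega s^{-1/2}$. The square of this bound has integral at most $K\omega(t)^2$ over $[0,t]$. By Girsanov's formula, $(\mathbb EZ_r^L)^{1/L}\le e^{KL\omega(t)^2}$ for $r\le t$. The Burkholder inequality, whose constant is $O(\sqrt L)$ for continuous martingales, now gives the second part of (15). ∎

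For the rest of this section, $\gamma$ is a root of order $\kappa\ge1$.

**Lemma 3.** *We have $a_i^2s_i\le6$, and $s_i\asymp s_{i-1}$ for $i\ge2$. On $I_i$,*
$$
\chi\asymp\sqrt{s_i},\qquad \Gamma'\asymp\sqrt{s_i/s},\qquad B\asymp\Gamma'/\sqrt s .
$$
*For each fixed $c_0>0$, and for $k=0,1,2$ inside the cells,*
$$
\mathbb Ee^{-c_0X_t^2/s}\le Ks\Gamma',\qquad |D^{(k)}|\le K\Gamma's^{-2-k},\qquad |B^{(k)}|\le K\Gamma's^{-1/2-k}. \tag{16}
$$
*In particular, $\Gamma'\asymp1$ outside $I_1$.*

*Proof.* By (2) and the monotonicity of $\gamma$, we have $C\ge\gamma(1-u^2)$. Hence $C(t,0)\ge\gamma$ and $\chi\ge\gamma(1-\Gamma)$.

The function $w=p\sqrt C$ has logarithmic derivative $-\nu$, so it decreases in $|x|$. Log-concavity gives $C(t,x/3)^3\ge C(t,0)^2C(t,x)$. Substituting $x/3$ for $x$, we find
$$
\Gamma'=\int C^{3/2}w\,dx\ge\tfrac13C(t,0)\int C^{1/2}w\,dx=\tfrac13C(t,0)\chi\ge\tfrac13\gamma^2(1-\Gamma).
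$$
Thus $1-\Gamma(t)\le s_ie^{-a_i^2(t-q_{i+1})/3}$ for $t\ge q_{i+1}$. If $i\le\kappa$, the left side has integral $s_i^2/2$ by (5). This proves $a_i^2s_i\le6$, so Lemma 2 applies.

Recall that $p=e^{a\Phi-V}$, where $V$ increases in $|x|$ and $0\le a(\Phi(t,x)-\Phi(t,0))\le K|x|/\sqrt s$. By Lemma 2, $C\ge c/\sqrt s$ for $|x|\le c\sqrt s$. Therefore
$$
\mathbb Ee^{-c_0X_t^2/s}\le K\,\mathbb P(|X_t|\le c\sqrt s)\le Ks\Gamma'.
$$
Give $a$ weight one and $\partial_x^k\Phi$ weight $k-1$. By (14), a monomial of weight $j$ in $a$ and derivatives of order $k\ge2$, containing at least one such derivative, has expectation $O(s^{1-j/2}\Gamma')$. Differentiation in time by Itô's formula raises the weight by two. This proves (16) and $\chi\le K\sqrt s\,\Gamma'$. The inequalities $\Gamma'\le\chi\max C$ and $\Gamma'^2\le\chi B$ then give $\chi\asymp\sqrt s\,\Gamma'$ and $B\asymp\Gamma'/\sqrt s$.

On $I_i$ we have $|(\log\chi)'|\le Ka_i/\sqrt s$, and the integral of this bound is at most $2Ka_i\sqrt{s_i}$. So $\chi$ varies by a bounded factor on the cell, and $\Gamma'\asymp\chi(q_{i+1})/\sqrt s$. Since $\Gamma'$ has mean one on $I_i$, it follows that $\chi\asymp\sqrt{s_i}$. Continuity of $\chi$ at $q_i$ gives $s_i\asymp s_{i-1}$. ∎

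Lopatto [7] proved that $\Gamma''$ can only cross zero upwards inside a cell. We need a quantitative version, and obtain it from his covariance identity.

**Lemma 4.** *We have $z_x\ge c/s$ for $|x|\le c\sqrt s$. At any zero of $\Gamma''$ in the interior of a cell, $D\ge c/s^2$.*

*Proof.* We suppress $t$. By (6), $Q_x\le zz_x$ for $x\ge0$. Since $C$ decreases there,
$$
Q\le Q(0)+z^2/2,\qquad z_x\le z_x(0)+z^2/2. \tag{17}
$$
With $\alpha=z_x(0)$, this gives $z\le2\alpha x$ and $C\ge C(0)/e$ for $0\le x\le(2\alpha)^{-1/2}$. Since $\int C\,dx=2$, we get $\alpha\ge cC(0)^2\ge c/s$. The first assertion now follows from (14).

Let $\langle\cdot\rangle$ denote the average under the probability density $\mu\propto C^2p$. Its logarithmic derivative is $-(3z+\nu)$, so
$$
\langle g_x-(3z+\nu)g\rangle=0. \tag{18}
$$
Following [7], introduce the even functions
$$
\varphi=2z^2-aC,\quad H=z^2+aC-2Q,\quad \Psi=z(\nu+z)-Q,\quad \Xi=\nu^2+z^2+aC-V_{xx}.
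$$
By (6), the functions $\varphi-2z^2$, $H$, $\Psi$ and $\Xi-\nu^2$ are nondecreasing for $x\ge0$. Equation (3) reads
$$
\Gamma''/\Gamma'=2\langle\varphi\rangle,\qquad D/\Gamma'=\langle4(\varphi-Q)^2-48aCz^2+6a^2C^2\rangle .
$$
Use (18) first with $g=z$ and then with $g=\varphi_x+(\nu-3z)\varphi+2zH$. This gives
$$
\langle\Psi\rangle=-\langle\varphi\rangle,\qquad D/\Gamma'=\langle\varphi\,\Xi\rangle+2\langle H\Psi\rangle .
$$
The integrations are justified because $C_x^2/C$ and $V_{xx}$ are bounded at fixed $t$, and $p$ has Gaussian tails.

At a zero of $\Gamma''$, both $\varphi$ and $\Psi$ have mean zero. Nondecreasing functions of $|x|$ have nonnegative covariance, so
$$
D\ge2\Gamma'\operatorname{Cov}_\mu(z^2,\nu^2). \tag{19}
$$
Moreover, $\langle\Psi\rangle=0$ gives $\langle Q\rangle\ge\langle z^2\rangle$. By (17) and Lemma 3,
$$
Q(0)\ge\tfrac12\langle z^2\rangle=\tfrac14a\langle C\rangle\ge c\,aC(0).
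$$
Since $Q(0)+aC(0)=\alpha$, we have $Q(0)\ge c/s$. By (14) this bound extends to $|x|\le c\sqrt s$.

Let $\zeta$ be a Brownian bridge on $[0,t]$. Iterating the transition densities over the cells gives, as in [8], Lemma 3.6,
$$
e^{-V(x)}\propto e^{-x^2/2t}\,\mathbb E\exp\Big(-\int_{(0,t]}\Phi(r,\zeta_r+rx/t)\,d\gamma(r)\Big).
$$
Differentiating twice and dropping a variance shows that $V_{xx}\le1/t+a\sup_{r\le t}C(r,0)\le1/t+K/s$.

Put $\ell=\sqrt{st}$. On an interval $[0,c_1\ell]$ we now have $z_x\asymp1/s$ and $\nu_x\asymp\ell^{-2}$. Since $3z+\nu$ increases everywhere, $\mu\ge c/\ell$ on this interval. Write the covariance in (19) as a double integral with nonnegative integrand. Keep only pairs with one point in the first third of the interval and one in the last third. This gives $\operatorname{Cov}_\mu(z^2,\nu^2)\ge c(\ell/s)^2\ell^{-2}=c/s^2$. ∎

**Lemma 5.** *For $1\le i\le\kappa$ we have $\max_{I_i}G\ge cs_i^2\varepsilon_i^4$. For $2\le i\le\kappa$,*
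$$
|G^{(k)}|\le Ks_i^{2-k}\varepsilon_i^{4-k}\ \text{ on }I_i\quad(0\le k\le4),\qquad R(q_i)\asymp R(q_{i+1})\asymp\varepsilon_i^2\asymp\varepsilon_{i-1}^2 . \tag{20}
$$
*If $\kappa\ge2$, then $h_{\kappa+1}\le Kh_\kappa$, and $|R|\le Kh_{\kappa+1}^2$ on $I_{\kappa+1}$.*

*Proof.* Let $i\le\kappa$. By (5), $G$ and $G'$ vanish at both ends of $I_i$. Rolle's theorem gives two interior zeros of $R$, and a zero $t_0$ of $R'=\Gamma''$ between them. By Lemma 4, $t_0$ is the only zero of $R'$, and $R$ decreases before it and increases after it. Hence $G>0$ inside the cell, and its maximum lies between the two zeros of $R$.

Since $\Gamma'(t_0)<1$, Lemma 3 gives $1-t_0\asymp s_i$, also for $i=1$. By (16), $G''''=D\ge c/s_i^2$ on a subinterval of length $ch_i$. Taking a fourth difference yields $\max G\ge ch_i^4/s_i^2$.

Between the left endpoint and the maximum of $G$ we have $R\le R(q_{i+1})$. Thus $R(q_{i+1})\ge2\max G/h_i^2\ge c\varepsilon_i^2$. For $i\ge2$ the same argument applies at the right endpoint.

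The upper bounds in (20) follow by integrating $|D|\le K/s_i^2$ from the zeros of the lower derivatives. Continuity of $R$ gives $\varepsilon_i\asymp\varepsilon_{i-1}$; for $i=2$ use $\varepsilon_2\le\varepsilon_1=1$.

On the last cell $X_t$ is Gaussian and $s\asymp1$. Lemma 4 and (14) give $R'=\mathbb EC_x^2\asymp t$. As $R$ has mean zero on this cell, $|R|\le Kh_{\kappa+1}^2$ there, and $R(q_{\kappa+1})\ge ch_{\kappa+1}^2$. Compare the last bound with (20), using $s_\kappa\asymp1$. ∎

Comparability of neighbouring cells is not enough, because the constants could accumulate. The next lemma provides an approximately conserved quantity. It shows that
$$
e_i=s_i^{3/2}\varepsilon_i^5,
$$
which will measure the error due to cell $i$, is spread evenly over the cells. Equidistribution of this kind is familiar from optimal quantization [16]. Here it follows from (5) alone.

**Lemma 6.** *There is a constant $\theta\in(0,1)$ with the following property. Suppose that $\varepsilon_i\le\theta$ for some $i\le\kappa$, and let $n$ be the first such index. Then for $n\le i\le\kappa$,*
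$$
e_i\asymp\delta^5,\qquad \varepsilon_i\asymp\delta s_i^{-3/10}\asymp\frac1{i-n+1}. \tag{21}
$$
*Also $\kappa-n+1\asymp1/\delta$, $s_n\asymp\delta^{10/3}$, and $\sum_{i<n}s_i^{3/2}\le K\delta^5$. The hypothesis holds whenever $\delta$ is sufficiently small.*

*Proof.* Call a cell small if $\varepsilon_i\le\theta_0$. For a sufficiently small constant $\theta_0$, Lemma 4 and (16) give $D\asymp s^{-2}$ throughout every small cell with $i\le\kappa$. On such cells define
$$
\Lambda_i=\frac{R(q_i)^5}{D(q_i-)\,B(q_i)^2}\asymp e_i^2 .
$$
We claim that for two adjacent small cells,
$$
\log(\Lambda_{i+1}/\Lambda_i)=O(\varepsilon_i^2). \tag{22}
$$

Write $I_i=[q,q+h)$ and $\varepsilon=\varepsilon_i$. Integration by parts, using the double zeros of $G$, gives
$$
R(q)=h^2\!\int_0^1y(1-y)^2D(q+hy)\,dy,\qquad R(q+h)=h^2\!\int_0^1y^2(1-y)D(q+hy)\,dy .
$$
Both weights have mass $1/12$. Their centers are $2/5$ and $3/5$. By (16),
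$$
5\log\frac{R(q+h)}{R(q)}=\log\frac{D((q+h)-)}{D(q+)}+O(\varepsilon^2). \tag{23}
$$

Next we cross the point $q$. Comparison of $G$ with a quartic on each side gives
$$
G'''(q+)=-\tfrac12D(q+)h_i(1+O(\varepsilon)),\qquad G'''(q-)=\tfrac12D(q-)h_{i+1}(1+O(\varepsilon)).
$$
By (3), the jump of $G'''$ equals $-2B(q)j$, where $j=a_i-a_{i+1}$. Hence $j=O(\varepsilon s^{-1/2})$. Again by (3),
$$
D(q+)-D(q-)=-4jB'(q+)-6j^2\,\mathbb EC_q^4=-4jB'(q+)+O(\varepsilon^2s^{-2}).
$$
The relative jump of $D$ is thus $O(\varepsilon)$. Continuity of $R$ then gives $h_{i+1}=h(1+O(\varepsilon))$, so that $2Bj=Dh(1+O(\varepsilon))$. Therefore
$$
\log\frac{D(q+)}{D(q-)}=-2h\frac{B'(q+)}{B(q)}+O(\varepsilon^2)=-2\log\frac{B(q+h)}{B(q)}+O(\varepsilon^2).
$$
Together with (23), this proves (22).

Take $\theta$ much smaller than $\theta_0$, and suppose that cells $n,\dots,i$ are small. Since $\varepsilon_l\le\log(s_l/s_{l-1})$, summing (22) gives
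$$
\varepsilon_i^{10}\le K\theta^{10}(s_n/s_i)^{3-K\theta_0}\le K\theta^{10}(s_n/s_i)^2 .
$$
By (20), the next cell is then small as well. Induction extends the bound to all $i\le\kappa$. It follows that
$$
\sum_{i=n}^\kappa\varepsilon_i^2\le K\sum_{i=n}^\kappa\frac{h_i}{s_i}\Big(\frac{s_n}{s_i}\Big)^{1/5}\le K .
$$
Summing (22) once more gives $e_i\asymp e_\kappa\asymp\varepsilon_\kappa^5$.

Because $\varepsilon_{n-1}>\theta$, we have $\varepsilon_n\asymp1$ and hence $s_n\asymp\varepsilon_\kappa^{10/3}$. Now $h_i\asymp\varepsilon_\kappa s_i^{7/10}$ for $n\le i\le\kappa$, while $h_i\le s_n$ for $i<n$ and $h_{\kappa+1}\le Kh_\kappa$. Thus $\delta\asymp\varepsilon_\kappa$.

Next, $s_i^{3/10}-s_{i-1}^{3/10}\asymp\delta$, so $s_i^{3/10}\asymp\delta(i-n+1)$. This gives (21) and the number of cells. For $2\le i<n$ we have $s_{i-1}\le(1-\theta)s_i$, which bounds the remaining sum. The last assertion follows from $\varepsilon_\kappa\le K\delta$. ∎

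## VI. The $\infty$-RSB limit

In the proofs of Theorems 2 and 3, $\delta$ is small and $L=\log(1/\delta)$. We compare all errors with
$$
J=\sum_{i=n}^\kappa\int_{I_i}\frac{R^2}{8B}\,dt .
$$
On these cells $R''\asymp s^{-2}$, $|R|\le K\varepsilon_i^2$ and $B\asymp s^{-1/2}$. So the $i$th term is of order $e_i$. By Lemma 6,
$$
J\asymp\delta^4,\qquad \sum_{i=n}^\kappa e_i\varepsilon_i\le K\delta^5L,\qquad \sum_{i=n}^\kappa e_i\varepsilon_i^2\le K\delta^5. \tag{24}
$$

By (10), a cell contributes at most $\int_{I_i}\chi\le Ks_i^{3/2}$ to any $\Delta(\tau)$. The cells $i<n$ therefore contribute $O(\delta^5)$ in total. By Lemma 5, the cell $I_{\kappa+1}$ contributes $O(\delta^5)$ to $\Delta_0$ and to $\Delta_1$.

### A. Proof of Theorem 2

We first show that
$$
\Delta_1\le J+K\delta^5L. \tag{25}
$$
Fix $n\le i\le\kappa$, let $q=q_{i+1}$, and drop the index. If the condition preceding (12) fails, then $\varepsilon\ge c$, and the contribution of the cell is $O(e\varepsilon)$.

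Otherwise, we have
$$
0\le b\le K,\qquad \mathbb Eb\le Ks,\qquad \mathbb E[bC_q^2]=1,\qquad \mathbb E[b^2C_q]=1/B(q).
$$
Let $g(t)=\mathbb E[C_t^2\mid X_q]$. By (2) and (14), $|g'|\le Ks^{-2}$. By (20), $|\rho_0(t)-t|\le Kbs\varepsilon^3$. Therefore
$$
\widehat\Gamma'(t)=\mathbb E[(1-bR)\,g(\rho_0(t))]=1+R-R\,\mathbb E[b\,g(t)]+O(\varepsilon^3)=1+O(\varepsilon^3).
$$
The last step uses $\mathbb E[b\,g(t)]=1+O(\varepsilon)$.

It follows that the square in (13) equals $b^2R^2/4+O(\varepsilon^5)$. By (2), $\mathbb EC_{\rho_0(t)}\le\chi(q)\le K\sqrt s$ and
$$
\mathbb E[b^2C_{\rho_0(t)}]=1/B(q)+O(\varepsilon\sqrt s).
$$
Since $B=B(q)(1+O(\varepsilon))$ on the cell, its contribution is $\int_IR^2/(8B)+O(e\varepsilon)$. Now (24) gives (25).

We next construct an order function which lowers $P$ by almost $J$. Put $n'=n+\lceil\sqrt L\rceil$. Let $\lambda$ be continuous, linear on each cell, and zero outside $(q_{\kappa+1},q_{n'})$, with
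$$
\lambda(q_i)=\frac1{2B(q_i)}\qquad(n'<i\le\kappa).
$$
Define
$$
\Theta=-\lambda G,\qquad \gamma_v=\gamma-v\Theta'''\quad(0\le v\le1).
$$
Since $G$ has double zeros at $q_1,\dots,q_{\kappa+1}$, the function $\Theta$ is of class $C^2$, and $\Theta=\Theta'=0$ at all cell endpoints.

On the two end cells $I_{n'}$ and $I_\kappa$ we have $|\lambda'|\le K\sqrt s/h_i$. On the cells between them, $|\lambda'|\le K/\sqrt s$. Hence (20) gives
$$
|\Theta|\le Ks^{5/2}\varepsilon_i^4,\qquad |\Theta'''|\le K\varepsilon_is^{-1/2},\qquad |\Theta''''|\le Ks^{-3/2}\qquad(n'\le i\le\kappa).
$$
Away from the end cells we have, more precisely,
$$
2\lambda B=1+O(\varepsilon_i),\qquad \Theta''''=-\lambda D+O(\varepsilon_is^{-3/2}). \tag{26}
$$

Lemma 2 applies to $\tilde\gamma=\gamma_v$ with $\omega=K\delta s^{-3/10}$. On the cells $n'\le i\le\kappa$, we have $\omega\asymp\varepsilon_i\le K/\sqrt L$. Let $|F(x)|\le e^{-cx^2/s}$. Hölder's inequality, (15) and (16) give
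$$
|\mathbb E[(Z_t-1)F(X_t)]|\le K\omega\sqrt L\,(Ks)^{1-1/L}\le K\varepsilon_i\sqrt L\,s,
$$
because $s\ge c\delta^{10/3}$.

This controls the change of law in the moments $B_v$ and $D_v$ associated with $\gamma_v$. The change of their integrands is controlled by (15). Each monomial contains at least two derivatives of $\Phi$, so a Gaussian factor from (14) remains after one of them is replaced by a difference. We obtain
$$
B_v=B+O(\varepsilon_i\sqrt L\,s^{-1/2}),\qquad D_v=D+O(\varepsilon_i\sqrt L\,s^{-2}).
$$
By (3) and (26), away from the end cells,
$$
\Gamma_v'''=D_v+2v\Theta''''B_v=(1-v)D+O(\varepsilon_i\sqrt L\,s^{-2}).
$$
On the end cells, $\Gamma_v'''=O(s^{-2})$.

Integrate (4) by parts once over $[0,1]$ and twice more on each cell. All boundary terms vanish, and
$$
\frac d{dv}P(\gamma_v)=\frac12\sum_i\int_{I_i}\Theta\,\Gamma_v'''\,dt .
$$
The end cells contribute $O(\delta^5)$. On the others we use (26) and $\int_{I_i}GD=\int_{I_i}R^2$. After integration over $v$, cell $i$ contributes
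$$
-\int_{I_i}\frac{R^2}{8B}\,dt+O(e_i\varepsilon_i\sqrt L).
$$
The terms of $J$ that have been left out sum to $O(\delta^5\sqrt L)$. By Lemma 1 and (24),
$$
P_*\le P(\gamma_1)\le P(\gamma)-J+K\delta^5L^{3/2}.
$$
Combining this with Theorem 1 and (25), we conclude that
$$
J-K\delta^5L^{3/2}\le f_\infty-f_\kappa\le\Delta_1\le J+K\delta^5L. \tag{27}
$$
Since $J\asymp\delta^4$, the theorem follows. ∎

### B. Proof of Theorem 3

We begin with the non-random clock. Expanding the square root and using (24), we find
$$
\Delta_0-J=\sum_{i=n}^\kappa\int_{I_i}\frac{R^2}{8B}\,(\chi B-\Gamma'^2)\,dt+O(\delta^5).
$$
If $\bar C$ is an independent copy of $C_t$, then
$$
\chi B-\Gamma'^2=\tfrac12\mathbb E[C_t\bar C(C_t-\bar C)^2].
$$
This quantity lies in $[0,K]$. It is at least $c$ for $t\in[\frac14,\frac12]$, by Lemma 4 and the lower bound on the density of a diffusion with bounded drift. Hence $\Delta_0-J\asymp\delta^4$, and (27) proves the assertion for $\Delta_0$.

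Now let $\tau$ be any clock. Apply (7) with $\gamma_*$ to $Y=M_\rho$, and change variables. By (11),
$$
f_\kappa+\Delta(\tau)-f_\infty=\frac12\,\mathbb E\int_0^1S_*(\tau(r),M_r)\,d_r^2\,dr,\qquad d_r=\sqrt{\tau'(r)}-\frac{S(r,M_r)}{S_*(\tau(r),M_r)}. \tag{28}
$$
The speed that would make $d$ vanish does not bring the clock to the end of the cell at the right time. We show that this costs at least $c\delta^6$ in each of $c/\delta$ cells.

*Step 1: comparison of $S$ with $S_*$.* Fix a nondegenerate compact interval $\mathcal J\subset(0,1)$ on which $\gamma_*'>0$. By Lemma 6 it contains at least $c/\delta$ cells, each of length $h\asymp\delta$. We work on $\mathcal J\times[\frac14,\frac34]$.

Since $S_m=-2z$, the function $S$ is concave in $m$. Lemmas 2 and 4 then give $S\asymp1$ and $S_m\le-c$ on this rectangle. By (14) and (1), all derivatives of $S$ inside the cells are bounded uniformly. The function $S_*$ is smooth and positive, and the density of $M_t^*$ is bounded below.

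Thus (7), with $Y=M^*$, and Theorem 2 give
$$
\|S-S_*\|_{L^2(\mathcal J\times[1/4,3/4])}\le K\delta^2 .
$$
On a cell $I=[q,q+h)$ use the variables $(y,m)$, where $t=q+hy$. For at least half of the cells in $\mathcal J$, the $L^2$ norm of $S-S_*$ in these variables is $O(h^2)$. Call these cells good. Derivatives of every order are uniformly bounded, so interpolation shows that the $C^4$ norm in $(y,m)$ is $O(h^{7/4})$ on good cells.

Put $U=1/S_*-1/S$ and $F=SU=S/S_*-1$. They satisfy the same $C^4$ bound, and each derivative in $t$ costs a factor $1/h$. Differentiating (8) twice in $m$ gives $\partial_t(1/S)=\frac12S_{mm}+\gamma$. Since $\gamma$ is constant on the cell,
$$
\partial_t^2U=\gamma_*'+\tfrac12\partial_t\partial_m^2(S_*-S).
$$
On good cells we therefore have
$$
|F|+|F_m|+|F_{mm}|\le Kh^{7/4},\qquad \partial_t^2F_m=S_m\gamma_*'+O(h^{3/4})\le-c. \tag{29}
$$

*Step 2: a random mismatch.* Fix a good cell. With probability at least $c$, we have $M_q\in[\frac13,\frac23]$. Given this, $M$ stays in $[\frac14,\frac34]$ throughout the cell with probability $1-O(h)$. On the resulting event, Taylor's formula gives
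$$
\Sigma:=\int_IF(r,M_r)\,dr=\int_IF(r,M_q)\,dr+C_q\int_IF_m(r,M_q)(W_r-W_q)\,dr+\mathrm{rem}.
$$
Both $|M_r-M_q|^2$ and $|M_r-M_q-C_q(W_r-W_q)|$ have mean $O(h)$. By (29), the remainder restricted to this event has mean absolute value $O(h^{15/4})$.

Conditionally on the past at time $q$, the middle term is Gaussian with variance
$$
C_q^2\int_I\Big(\int_r^{q+h}F_m(t,M_q)\,dt\Big)^2dr\ge ch^7 .
$$
Indeed, by (29) the third derivative of the inner integral is at least $c$. Since $15/4>7/2$, there is an event of probability at least $c$ on which $M$ stays in $[\frac14,\frac34]$ and
$$
|\Sigma|\ge ch^{7/2}. \tag{30}
$$

*Step 3: the cost of the mismatch.* We argue pathwise on this event. Let $\xi=\sqrt{\tau'}-1$, and let $\|\cdot\|$ be the norm of $L^2(I)$. Because $\tau$ fixes both endpoints,
$$
\int_I\xi\,dr=-\tfrac12\|\xi\|^2,\qquad |\tau(r)-r|\le2\sqrt h\,\|\xi\| .
$$
By the definition of $d$,
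$$
\xi_r=F(r,M_r)+d_r+O(|\tau(r)-r|).
$$
Suppose that $\|d\|\le h^3$. Taking norms gives $\|\xi\|\le Kh^{9/4}$. Integrating over $I$ then gives
$$
|\Sigma|\le\sqrt h\,\|d\|+Kh^{15/4}.
$$
By (30), $\|d\|\ge ch^3$. This conclusion also holds trivially if $\|d\|>h^3$.

Each good cell thus contributes at least $ch^6$ to (28). Summing over the good cells proves the theorem. ∎

### C. Proof of Theorem 4

For $t_1<1$, let $P_{t_1}$ be the functional (1) with the terminal condition $|x|$ imposed at time $t_1$, and with the integral taken over $[0,t_1]$. For $\gamma\ge0$, comparison with affine solutions gives $\Phi(t_1,x)\ge|x|+\frac12\int_{t_1}^1\gamma$. Hence
$$
P(\gamma)\ge P_{t_1}(\gamma)+\tfrac12\int_{t_1}^1(1-t)\gamma\,dt. \tag{31}
$$
Taking $t_1=0$ shows that a minimizing sequence satisfies $\gamma\le K/s^2$. A subsequence therefore converges almost everywhere to a bounded step function $\bar\gamma$ with at most $\kappa$ positive values. By (31), the infimum is at least $P_{t_1}(\bar\gamma)$ for every $t_1<1$. Letting $t_1\to1$ shows that $\bar\gamma$ is a minimizer.

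By (4), every minimizer is a root of some order $k\le\kappa$. Adding a step $v\mathbf 1_{[t,1)}$ changes $P$ at the rate $-G(t)/2$. The function $G$ is positive somewhere, by Lemma 5 if $k\ge1$ and by the arcsine formula if $k=0$. Hence $k=\kappa$.

It remains to estimate the mesh. Since $1/(\kappa+1)\le\delta\le1$, we may assume that $\kappa$ is large. By Lemma 5 there is a point $t_0$ with $G(t_0)\ge c\delta^4$. When $v\mathbf 1_{[t_0,1)}$ is added, with $0\le v\le1$, Lemma 2 shows that $\Gamma(t)$ changes by at most $K\min(1,vs^{-3/10})$. Integrating (4) gives
$$
P(\gamma+v\mathbf 1_{[t_0,1)})\le P(\gamma)-c\delta^4v+Kv^2 .
$$
One additional step can thus lower $P$ by $c\delta^8$.

Now remove the jump at $q_2$. This restores the number of steps, and by (4) it raises $P$ by at most $a_1s_1\le\sqrt{6s_1}$. Optimality implies
$$
\sqrt{s_1}\ge c\delta^8\ge c(\kappa+1)^{-8}.
$$
Since $s_1=s_\kappa\prod_{i=2}^\kappa(1-\varepsilon_i)$, at most $K\log\kappa$ of the $\varepsilon_i$ exceed $\theta$. Lemma 6 therefore applies with $n\le K\log\kappa$. It gives $1/\delta\asymp\kappa-n+1\asymp\kappa$. ∎

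## VII. Conclusion

At zero temperature and zero field, every solution of the finite RSB equations (5) encloses the SK ground-state energy in an explicit interval. As the mesh tends to zero, the width $\Delta_1$ becomes asymptotically equal to the error of $f_\kappa$. For optimal solutions, the upper end of the interval converges as $\kappa^{-5+o(1)}$, and no clock which fixes the overlaps has a better exponent.

Some questions remain. We have not determined the logarithmic factor between Theorems 2 and 3, and we have not excluded non-optimal roots of high order with a coarse mesh. The constants in Theorems 2–4 are not explicit, but the enclosure of Theorem 1 contains no unknown constant. A validated evaluation of (13) on the 200-step solution of [9] would therefore give certified digits of $f_\infty$ without a fit. We have not carried out that computation.
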